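# Instrumental variables identify nonlinear output-error systems without a noise model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Instrumental variable (IV) methods identify linear output-error systems without a model of the noise, but they are generally biased when past outputs enter nonlinearly. Existing corrections rely on a known family of noise distributions, on repeated experiments, or on fast sampling. This paper shows that polynomial and rational systems need none of these. All polynomial relations of degree at most $D$ satisfied by the noise-free signals are recovered at rate $N^{-1/2}$ from one trajectory, through three ridge regressions on IV moments of degree at most $2D-1$. The noise has an unknown distribution and may be coloured, the system may be chaotic, and the model may be over-parameterized. The proof rests on a rigidity property of polynomial ideals under convolution. We also treat cross-validated multi-ridge penalties and, for polynomial systems, process noise and uniform finite-sample bounds.

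**Keywords:** System identification, Nonlinear output-error models, Instrumental variables, Multi-ridge regression.

## 1. INTRODUCTION

Instrumental variables are the standard remedy for measurement noise in linear system identification. They give a consistent estimate by solving linear equations, whatever the distribution and colour of the noise (Söderström and Stoica (2002)). For nonlinear *output-error* (OE) models the usual IV estimate loses this property, because a nonlinear function of a noisy output is a biased measurement of its noise-free value (Amemiya (1985)). For this reason, Maroni et al. (2024) restrict their multi-ridge IV method to models that are linear in the output, and leave the nonlinear case open.

Known corrections use additional information. Piga and Tóth (2014) remove the bias for polynomial OE systems with white Gaussian noise, and Usevich and Markovsky (2016) do so for algebraic hypersurfaces with Gaussian noise. Tobenkin et al. (2013) use repeated experiments, while Kuang and Lin (2025) let the sampling period tend to zero. Minimizing the simulation error avoids a noise model, but it is a nonconvex problem whose standard theory requires stability.

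Distribution-free results are available for static errors-in-variables models. The closest is Hausman et al. (1991), who introduced the use of products of the response and the measured regressor to expose noise moments. They treat one mismeasured variable, and require either a second measurement or a linear equation, with independent error, linking that variable to the instruments. Schennach (2007) allows general functions under a similar link. Hu and Schennach (2008) replace the link by completeness and conditional independence assumptions, and maximize a sieve likelihood. Gassiat et al. (2022) assume that the noise splits into two independent blocks, and estimate the signal density at logarithmic rates.

This paper shows that, for algebraic models, the two classical IV conditions of exogeneity and rank are enough:

- Three ridge regressions recover all polynomial relations of a given degree at rate $N^{-1/2}$ (Theorem 2). The joint distribution of the errors in the output and the regressors is arbitrary, up to moment conditions.
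- Valid instruments can be built from the data: for every system if the noise has finite memory, and for general mixing noise if the output is determined by past inputs (Proposition 1). In these cases, *every polynomial or rational OE model that is identifiable without noise is identified with noise*.
- For polynomial systems, unknown process noise can be added (Theorem 3). Without process noise, a larger regression gives a finite-sample bound that needs neither stationarity nor excitation of the signals (Theorem 4).

The main idea is algebraic. The relations satisfied by the noise-free data form an ideal. The IV equations reveal this ideal distorted by an unknown convolution, and the requirement that the corrected relations again form an ideal is *linear* in the noise cumulants. These linear equations need not determine the cumulants, but all their solutions give the same model (Theorem 1).

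## 2. PROBLEM SETTING

### 2.1 Data-generating system

Consider the multi-input multi-output system

$$y_{\rm o}(k)=f(x_{\rm o}(k)),\qquad y(k)=y_{\rm o}(k)+e(k), \tag{1}$$

$$x_{\rm o}(k)=[y_{\rm o}(k-1);\dots;y_{\rm o}(k-n);u(k-1);\dots;u(k-n)],$$

where $f$ is measurable and the known input $u$ may be absent. Let $v_{\rm o}(k)=[y_{\rm o}(k);x_{\rm o}(k)]\in\mathbb R^d$. Its measured version is

$$v(k)=v_{\rm o}(k)+\varepsilon(k),\qquad \varepsilon(k)=[e(k);\dots;e(k-n);0].$$

We write $\langle\cdot\rangle_N$ for the average over $k=1,\dots,N$, and suppose that the required initial samples are available. Fix a degree $D\ge2$. In Sections 2 and 3 we assume:

- **A1.** The process $(u,y_{\rm o})$ is bounded, stationary, ergodic and independent of $e$.
- **A2.** The noise $e$ is strictly stationary and has zero mean, $\mathbb E\|e(k)\|^{4D}<\infty$, and geometrically decaying strong mixing coefficients.

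No stability or mixing of the signals is required, so periodic, quasi-periodic and chaotic regimes are included. Autonomous polynomial systems with a bounded hidden state also have the form (1), because finitely many consecutive outputs determine the next one (Sontag (1979)).

### 2.2 Identification problem

Let $\mathcal P_m$ be the space of polynomials in $v\in\mathbb R^d$ of degree at most $m$, with the Euclidean norm of the coefficients. The *relations* of the system are

$$\mathcal I=\{P:\ P(v_{\rm o}(k))=0\ \text{w.p. 1}\},\qquad \mathcal I_m=\mathcal I\cap\mathcal P_m .$$

The set $\mathcal I$ is an ideal, that is, a linear space closed under multiplication by each coordinate $v_i$.

Our aim is to estimate $\mathcal I_D$. In particular, given a dictionary $\psi_0,\dots,\psi_{n_\theta}\in\mathcal P_D$, we seek $\theta$ such that

$$P_\theta=\psi_0-\sum_{j=1}^{n_\theta}\theta_j\psi_j\in\mathcal I. \tag{2}$$

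A polynomial OE model has $\psi_0$ equal to an output and the other $\psi_j$ equal to monomials in $x_{\rm o}$. A rational model takes the form (2) after its denominator is cleared.

We assume that the set $\Theta_{\rm o}$ of solutions of (2) is nonempty. The model is *identifiable without noise* if $\Theta_{\rm o}=\{\theta_{\rm o}\}$. Over-specified orders typically give a larger set.

### 2.3 Instrumental variables

An instrument $z(k)$ is a fixed bounded vector function of the past inputs and of finitely many past measured outputs. We require:

- **Z1 (exogeneity).** Conditionally on the process $(u,y_{\rm o})$, the vectors $z(k)$ and $\varepsilon(k)$ are independent.
- **Z2 (rank).** If $P\in\mathcal P_{2D-1}$ and $\mathbb E[z(k)P(v_{\rm o}(k))]=0$, then $P\in\mathcal I$.

To construct such instruments, let $p=\dim\mathcal P_{2D-1}$ and

$$s_\ell(k)=[y(k-\ell-1);\dots;y(k-\ell-n);u(k-1);\dots;u(k-\ell-n)],$$

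$$z(k)=\big[\cos(\omega_j's_\ell(k));\ \sin(\omega_j's_\ell(k))\big]_{j=1}^{p}. \tag{3}$$

The frequencies $\omega_j$ are drawn once, independently, from a density on the ball $n\bar\sigma^2\|\omega\|^2\le1$, where $\bar\sigma^2$ is any upper bound on $\mathbb E\|e(k)\|^2$. The use of generic frequencies follows Bierens (1990).

We say that the noise has *memory $\tau$* if $\{e(j)\}_{j\le k}$ and $\{e(j)\}_{j>k+\tau}$ are independent for all $k$.

**Proposition 1. [Existence of instruments]** With probability one over the frequencies, the instruments (3) satisfy Z1 and Z2 in each of the following cases:

- (a) the noise has memory $\tau$, and $\ell=n+\tau$;
- (b) $y_{\rm o}(k)$ is a measurable function of $u(k-1),u(k-2),\dots$, the outputs are omitted from $s_\ell(k)$, and $\ell$ is large enough.

*Proof:* Condition Z1 holds by construction. Let $s_{\rm o}$ be the noise-free version of $s=s_\ell(k)$. We first show that

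$$\mathbb E[P(v_{\rm o}(k))\mid s_{\rm o}]\not\equiv0\qquad\text{for all }P\in\mathcal P_{2D-1}\setminus\mathcal I. \tag{4}$$

In case (a), iterating (1) shows that $v_{\rm o}(k)$ is a function of $s_{\rm o}$, which gives (4). In case (b), the polynomials with zero conditional expectation form subspaces of $\mathcal P_{2D-1}$ that decrease with $\ell$. By martingale convergence their intersection is $\mathcal I_{2D-1}$, and by finite dimension it is reached at a finite $\ell$.

Next, $\mathbb E[{\rm e}^{{\rm i}\omega's}P(v_{\rm o})]=\chi(\omega)F_P(\omega)$, where $\chi$ is the characteristic function of $s-s_{\rm o}$ and $F_P(\omega)=\mathbb E[{\rm e}^{{\rm i}\omega's_{\rm o}}P(v_{\rm o})]$. On the chosen ball,

$$|\chi(\omega)-1|\le n\bar\sigma^2\|\omega\|^2/2\le1/2.$$

For $P\notin\mathcal I$, the function $F_P$ is analytic and, by (4), not identically zero. Its zeros therefore have measure zero.

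Let $V_j\supseteq\mathcal I_{2D-1}$ be the space of those $P\in\mathcal P_{2D-1}$ for which $F_P$ vanishes at $\omega_1,\dots,\omega_j$. While this inclusion is strict, the next draw lowers $\dim V_j$ with probability one. Hence $V_p=\mathcal I_{2D-1}$. ■

### 2.4 The estimator

For a polynomial or power series $A(t)$, $t\in\mathbb R^d$, let $A(\partial)$ be the differential operator obtained by replacing $t_i$ with $\partial/\partial v_i$. We write $A^{(i)}=\partial A/\partial t_i$, and $A^{(\beta)}$ for the derivative with multi-index $\beta$. The Leibniz rule gives

$$A(\partial)(v_ih)=v_iA(\partial)h+A^{(i)}(\partial)h. \tag{5}$$

The noise acts on polynomials through $(Th)(v)=\mathbb E\,h(v+\varepsilon(k))$. By Taylor's formula, on $\mathcal P_{2D-1}$,

$$T={\rm e}^{K_{\rm o}(\partial)},\qquad K_{\rm o}(t)=\sum_{2\le|\alpha|\le2D-1}\frac{\kappa_\alpha t^\alpha}{\alpha!},$$

where $\kappa_\alpha$ are the unknown joint cumulants of $\varepsilon(k)$. Such exponentials are finite sums on each $\mathcal P_m$ and are invertible there. From (5),

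$$T(v_ih)=\big(v_i+K_{\rm o}^{(i)}(\partial)\big)Th,\qquad h\in\mathcal P_{2D-2}. \tag{6}$$

The data enter only through the IV matrix

$$\hat\Xi h=\langle z(k)h(v(k))\rangle_N,\qquad h\in\mathcal P_{2D-1}.$$

Let $\eta=N^{-1/2}$, and let $\mathcal K$ be the space of polynomials in $t$ whose terms have degrees $2,\dots,2D-1$.

**Step 1 (distorted relations).** For each monomial $m\in\mathcal P_{2D-2}$, compute

$$\hat h_m=\arg\min_{h\in\mathcal P_{2D-2}}\|\hat\Xi h\|^2+\eta\|h-m\|^2. \tag{7}$$

**Step 2 (correction).** Compute

$$\hat K=\arg\min_{K\in\mathcal K}\sum_{m}\sum_{i=1}^d\big\|\hat\Xi\big(v_i\hat h_m-K^{(i)}(\partial)\hat h_m\big)\big\|^2+\eta\|K\|^2. \tag{8}$$

**Step 3 (multi-ridge IV).** With $\hat\Omega=\hat\Xi\,{\rm e}^{-\hat K(\partial)}$ restricted to $\mathcal P_D$, and a diagonal matrix $\Lambda$, compute

$$\hat\theta(\Lambda)=\arg\min_\theta\|\hat\Omega P_\theta\|^2+\|\Lambda\theta\|^2. \tag{9}$$

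Each step is a ridge regression. For fixed $D$, the dimension $p$ is polynomial in $d$. Step 3 is the estimator of Maroni et al. (2024), applied to the corrected dictionary ${\rm e}^{-\hat K(\partial)}\psi_j$.

## 3. ASYMPTOTIC BEHAVIOUR

### 3.1 Identifiability

Step 2 need not recover $K_{\rm o}$. The following result will show that the remaining error $L$ does not affect the relations.

**Theorem 1. [Rigidity of ideals]** Let $\mathcal I$ be any polynomial ideal, and let $L(t)$ be a polynomial without constant or linear terms. Assume that

$$L^{(i)}(\partial)\,\mathcal I_{2D-2}\subseteq\mathcal I,\qquad i=1,\dots,d. \tag{10}$$

Then $L(\partial)\mathcal I_D\subseteq\mathcal I_D$, and ${\rm e}^{L(\partial)}\mathcal I_D=\mathcal I_D$.

*Proof:* Let $\mathcal B$ be the set of polynomials $A(t)$ with $A(\partial)\mathcal I_D\subseteq\mathcal I_D$. It is an algebra. It contains the constants and all forms (homogeneous polynomials) of degree greater than $D$. We must show that $L\in\mathcal B$.

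*Derivatives of $L$.* Suppose that $A(\partial)\mathcal I_m\subseteq\mathcal I$. For $P\in\mathcal I_{m-1}$, (5) gives

$$A^{(i)}(\partial)P=A(\partial)(v_iP)-v_iA(\partial)P\in\mathcal I. \tag{11}$$

Starting from (10), we obtain $L^{(\beta)}(\partial)\mathcal I_{2D-1-|\beta|}\subseteq\mathcal I$ for $|\beta|\geq 1$. These operators do not raise degrees, so

$$L^{(\beta)}\in\mathcal B\qquad\text{for }1\le|\beta|\le D-1. \tag{12}$$

*Homogeneous components.* We use a classical fact: a form $F$ of degree $r\ge1$ is a polynomial in the linear forms $F^{(\gamma)}$, $|\gamma|=r-1$. To see this, choose linear coordinates in which these forms span $t_1,\dots,t_a$. For $j>a$, the form $F^{(j)}$ has degree $r-1$ and all its derivatives of order $r-1$ vanish. Thus $F^{(j)}=0$.

Let $l_\beta$ be the linear part of $L^{(\beta)}$, and let

$$W_j={\rm span}\{l_\beta:1\le|\beta|\le j\}.$$

If $F$ is the component of degree $r$ of $L^{(\beta)}$, then $F^{(\gamma)}=l_{\beta+\gamma}$ for $|\gamma|=r-1$. Hence

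$$\text{the component of degree }r\ge1\text{ of }L^{(\beta)}\text{ is a polynomial in }W_{|\beta|+r-1}. \tag{13}$$

Let $R_r$ be the span of all products of $r$ elements of $W_{r-1}$. By (13) with $\beta=0$, the component of degree $r$ of $L$ lies in $R_r$. It therefore suffices to prove that $R_r\subseteq\mathcal B$ for all $r\ge2$.

*Downward induction.* The inclusion holds for $r>D$. Let $2\le r\le D$, and assume it for all larger degrees. The space $R_r$ is spanned by products $l_{\beta_1}\cdots l_{\beta_r}$ with $1\le|\beta_j|\le r-1$. By (12),

$$F=\prod_{j=1}^r\big(L^{(\beta_j)}-L^{(\beta_j)}(0)\big)\in\mathcal B,$$

and $F$ equals $l_{\beta_1}\cdots l_{\beta_r}$ plus components of degrees $r'>r$.

The component of degree $r'$ is a sum of products whose $j$-th factor is the component of degree $r_j\ge1$ of $L^{(\beta_j)}$, with $\sum_jr_j=r'$. Since $r_j\le r'-r+1$,

$$|\beta_j|+r_j-1\le r'-1.$$

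By (13), this component lies in $R_{r'}\subseteq\mathcal B$. Subtracting all such components from $F$ gives $l_{\beta_1}\cdots l_{\beta_r}\in\mathcal B$, which completes the induction.

Finally, ${\rm e}^{L(\partial)}$ is injective and maps the finite-dimensional space $\mathcal I_D$ into itself, hence onto itself. ■

### 3.2 Consistency in training

Define $\Xi h=\mathbb E[z(k)(Th)(v_{\rm o}(k))]$ and $\mathcal J_m=T^{-1}\mathcal I_m$. Under Z2, $\ker\Xi=\mathcal J_{2D-1}$.

**Proposition 2. [Convergence of the IV matrix]** Under A1, A2 and Z1, $\hat\Xi\to\Xi$ in probability. Moreover, $\hat\Xi h=O_p(\eta)$ for each $h\in\mathcal J_{2D-1}$.

*Proof:* Condition on $(u,y_{\rm o})$. Each term $z(k)h(v(k))$ is then a function of a finite window of the noise, with a uniformly bounded moment of order $r=4D/(2D-1)>2$. The inequality of Davydov (1968) states that

$$|{\rm cov}(X,Y)|\le12\,\alpha^{1-2/r}\|X\|_{L^r}\|Y\|_{L^r},$$

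where $\alpha$ is the strong mixing coefficient between $X$ and $Y$. The conditional covariances are thus summable. Using Z1 for the conditional mean,

$$\hat\Xi h=\langle\bar z(k)(Th)(v_{\rm o}(k))\rangle_N+O_p(\eta),\qquad\bar z(k)=\mathbb E[z(k)\mid u,y_{\rm o}]. \tag{14}$$

The average converges to $\Xi h$ by the ergodic theorem. It is exactly zero if $Th\in\mathcal I$. ■

The convergence of $\hat\Xi$ may be arbitrarily slow, since the signals need not be mixing. The next proposition shows that only its rate on the kernel matters.

**Proposition 3. [Singular ridge regression]** Assume that:

- $\hat A\to A$ in probability, and the linear system $Ac=b$ has a solution;
- $\hat Ac-\hat b=O_p(\eta)$ for each solution $c$.

Then the minimizer $\hat c$ of $\|\hat Ac-\hat b\|^2+\eta\|c\|^2$ satisfies $\hat c=c_\star+O_p(\eta)$, where $c_\star$ is the solution of minimum norm.

*Proof:* Write $\delta=\hat c-c_\star=\delta_0+\delta_1$, with $\delta_0\in\ker A$ and $\delta_1\perp\ker A$. Let $\rho=\hat Ac_\star-\hat b=O_p(\eta)$.

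Taking differences of solutions shows that $\hat A$ has norm $O_p(\eta)$ on $\ker A$. Since $A$ is injective on the orthogonal complement,

$$\|\delta_1\|\le O_p(1)\|\hat A\delta\|+O_p(\eta)\|\delta\|. \tag{15}$$

The normal equations are

$$\hat A'(\hat A\delta+\rho)+\eta(c_\star+\delta)=0. \tag{16}$$

Multiply (16) by $\delta'$, and use $c_\star\perp\ker A$ together with (15):

$$\|\hat A\delta\|^2+\eta\|\delta\|^2=-\rho'\hat A\delta-\eta c_\star'\delta_1\le O_p(\eta)\|\hat A\delta\|+O_p(\eta^2)\|\delta\|.$$

Hence $\hat A\delta=O_p(\eta)$ and $\delta=O_p(\eta^{1/2})$, so $\delta_1=O_p(\eta)$ by (15). Multiplying (16) by $\delta_0'$ gives

$$\eta\|\delta_0\|^2=-(\hat A\delta_0)'(\hat A\delta+\rho)\le O_p(\eta^2)\|\delta_0\|.$$

Thus $\delta_0=O_p(\eta)$ as well. ■

**Theorem 2. [Consistency for nonlinear OE models]** Assume A1, A2, Z1 and Z2. Then:

- (i) the matrix $\eta(\hat\Omega'\hat\Omega+\eta I)^{-1}$ differs from the orthogonal projector onto $\mathcal I_D$ by $O_p(N^{-1/2})$;
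- (ii) for every fixed invertible diagonal matrix $\Lambda_0$,
$$\hat\theta(N^{-1/4}\Lambda_0)=\arg\min_{\theta\in\Theta_{\rm o}}\|\Lambda_0\theta\|+O_p(N^{-1/2}).$$

In particular, this estimate equals $\theta_{\rm o}+O_p(N^{-1/2})$ whenever the model is identifiable without noise.

*Proof:* Apply Proposition 3 to (7), with unknown $h-m$. Its assumptions follow from Proposition 2. We obtain $\hat h_m=h_m+O_p(\eta)$, where $h_m$ is the orthogonal projection of $m$ onto $\mathcal J_{2D-2}$. The polynomials $h_m$ span $\mathcal J_{2D-2}$.

The limiting linear system in (8) is therefore

$$\big(v_i-K^{(i)}(\partial)\big)\mathcal J_{2D-2}\subseteq\mathcal J_{2D-1},\qquad i=1,\dots,d. \tag{17}$$

Put $L=K_{\rm o}-K$. By (6),

$$T\big(v_i-K^{(i)}(\partial)\big)h=v_iTh+L^{(i)}(\partial)Th .$$

For $h\in\mathcal J_{2D-2}$, the first term on the right belongs to $\mathcal I$. Hence (17) is equivalent to (10). In particular, $K_{\rm o}$ solves (17).

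For any solution $K$, each polynomial to which $\hat\Xi$ is applied in (8) equals a fixed element of $\mathcal J_{2D-1}$ plus $O_p(\eta)$. The residuals are thus $O_p(\eta)$. Proposition 3 gives $\hat K=K_\star+O_p(\eta)$, where $K_\star$ is a deterministic solution of (17).

It follows that $\hat\Omega\to\Omega=\Xi\,{\rm e}^{-K_\star(\partial)}$ in probability. By Theorem 1, the invertible operator

$$T{\rm e}^{-K_\star(\partial)}={\rm e}^{(K_{\rm o}-K_\star)(\partial)}$$

maps $\mathcal I_D$ onto itself. Together with Z2 and Proposition 2, this gives

$$\ker\Omega=\mathcal I_D,\qquad\hat\Omega P=O_p(\eta)\quad\text{for each }P\in\mathcal I_D. \tag{18}$$

The matrix in (i) maps $P$ to the minimizer of $\|\hat\Omega h\|^2+\eta\|h-P\|^2$ over $\mathcal P_D$. Thus (i) follows from (18) and Proposition 3. The same proposition, with unknown $\Lambda_0\theta$, gives (ii). ■

The rate $N^{-1/2}$ cannot be improved in general, since the model class contains finite impulse response systems with Gaussian noise.

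### 3.3 Consistency in validation

Divide the record into a fixed number $Q$ of consecutive folds of equal length, keeping the same $\hat K$ for all of them. Let $\hat\Omega_q$ be computed on fold $q$, and let $\hat\theta^{(\backslash q)}(\Lambda)$ be the estimate (9) from the other folds. The cross-validation criterion is

$$E(\Lambda)=\sum_{q=1}^Q\big\|\hat\Omega_qP_{\hat\theta^{(\backslash q)}(\Lambda)}\big\|^2 .$$

**Proposition 4. [Cross-validated penalties]** In the setting of Theorem 2, let the model be identifiable without noise. Let $\Lambda^\star$ be any data-dependent diagonal matrix with $E(\Lambda^\star)\le E(0)$, for instance a minimizer of $E$. Then $\hat\theta(\Lambda^\star)=\theta_{\rm o}+O_p(N^{-1/2})$.

*Proof:* Write $\hat\Omega P_\theta=\rho-R(\theta-\theta_{\rm o})$. By (18), $\rho=O_p(\eta)$ and $R$ converges to a matrix of full column rank. By stationarity, the same holds on each fold and on its complement.

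Hence $E(0)=O_p(\eta^2)$. The inequality $E(\Lambda^\star)\le E(0)$ then gives $\delta=\hat\theta^{(\backslash1)}(\Lambda^\star)-\theta_{\rm o}=O_p(\eta)$. Subtracting the normal equations of the two estimates,

$$\big(R'R+(\Lambda^\star)^2\big)\big(\hat\theta(\Lambda^\star)-\hat\theta^{(\backslash1)}(\Lambda^\star)\big)=R'(\rho-R\delta)-R_{\backslash1}'(\rho_{\backslash1}-R_{\backslash1}\delta).$$

The right-hand side is $O_p(\eta)$. The matrix on the left dominates $R'R$, which proves the claim. ■

### 3.4 Consistency with process noise

We now replace the first equation of (1) by

$$y_{\rm o}(k)=f(x_{\rm o}(k))+w(k),\qquad\mathbb E[w(k)\mid\mathcal G_{k-1}]=0, \tag{19}$$

where $f$ is polynomial of degree at most $D$, and $\mathcal G_j$ is generated by the whole input and by $y_{\rm o}(i)$, $i\le j$. The distributions of both $w$ and $e$ are unknown.

Write $v=(y,x)$, and make two changes to the estimator. First, replace $\mathcal P_m$ by

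$$\mathcal Q_m=\{a(x)+y'b(x):\ \deg a\le m,\ \deg b\le m-D\},$$

which is closed under differentiation. Second, let the index $i$ in (8) range only over the coordinates of $x$.

**Theorem 3. [Unknown process and measurement noise]** Consider (19) under A1, A2 and Z1. Assume that

$$\mathbb E[z(k)a(x_{\rm o}(k))]\ne0\quad\text{for every polynomial }a\neq0\text{ of degree at most }2D-1. \tag{20}$$

Let $\psi_0$ be an output, and let the other $\psi_j$ be the monomials in $x$ of degree at most $D$. Then the estimates in Theorem 2(ii) and Proposition 4 recover the corresponding component of $f$ with error $O_p(N^{-1/2})$.

Moreover, the instruments of Proposition 1(a) satisfy (20) with probability one if:

- $w(k)$ is identically distributed and independent of $\mathcal G_{k-1}$;
- the Jacobian of $f$ with respect to $(y_{\rm o}(k-n),u(k-n))$ has full row rank at some point;
- no nonzero polynomial vanishes almost surely on the noise-free version $s_{\rm o}$ of $s_\ell(k)$.

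*Proof:* Let $\mathcal M$ be the set of polynomials $(y-f(x))'b(x)$, and let $\mathcal M_m=\mathcal M\cap\mathcal Q_m$. We follow the proof of Theorem 2 with $\mathcal M$ in place of $\mathcal I$.

For $P=a+y'b\in\mathcal Q_{2D-1}$, (19) gives

$$\mathbb E[zP(v_{\rm o})]=\mathbb E[z\,(a+f'b)(x_{\rm o})].$$

By (20), $\ker\Xi=T^{-1}\mathcal M_{2D-1}$. For $h$ in this kernel, the average in (14) has the form $\langle\bar z(k)w(k)'b(x_{\rm o}(k))\rangle_N$. Its terms are bounded martingale differences, so it is $O_p(\eta)$. Thus Proposition 2 remains valid. Since $\mathcal M$ is closed under multiplication by the coordinates of $x$, $K_{\rm o}$ still solves the limiting system of Step 2.

It remains to replace Theorem 1. Suppose that $L^{(i)}(\partial)\mathcal M_{2D-2}\subseteq\mathcal M$ for all coordinates $i$ of $x$. Let $P=y_j-f_j(x)$; these polynomials span $\mathcal M_D$. By the argument in (11), $L^{(\beta)}(\partial)P\in\mathcal M$ for every multi-index $\beta$ in $x$ with $1\le|\beta|\le D-1$. The polynomial

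$$\big(L^{(\beta)}(\partial)-L^{(\beta)}(0)\big)P$$

belongs to $\mathcal M$ and does not involve $y$. It is therefore zero.

Let $G$ be obtained from $L$ by setting the variables $t_y$ to zero, and let $G_r$ be its component of degree $r$. Terms containing a derivative in $y$ map $P$ to constants. Hence $(G^{(\beta)}(\partial)-G^{(\beta)}(0))f_j$ is constant.

Apply $\partial^\beta/\beta!$ to this constant and sum over $|\beta|=m$. Euler's identity $\sum_{|\beta|=m}t^\beta G_r^{(\beta)}/\beta!=\binom rmG_r$ yields

$$\sum_{r=m+1}^{D}\binom rmG_r(\partial)f_j=0,\qquad m=1,\dots,D-1.$$

This system is triangular, so $G_r(\partial)f_j=0$ for $r=2,\dots,D$. As $L$ has no constant or linear terms, $L(\partial)P=-G(\partial)f_j=0$. Thus ${\rm e}^{L(\partial)}$ fixes $\mathcal M_D$, and (18) holds with $\mathcal M_D$ in place of $\mathcal I_D$. The claimed rates follow as before.

For the last statement, by the proof of Proposition 1, it suffices to show that $\mathbb E[a(x_{\rm o}(k))\mid s_{\rm o}]\not\equiv0$ for $a\ne0$. We claim that, for $j=k-1,\dots,k-\ell-1$, the expectation $\mathbb E[a(x_{\rm o}(k))\mid\mathcal G_j]$ is a nonzero polynomial in

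$$y_{\rm o}(j),\dots,y_{\rm o}(j-n+1),\quad u(k-1),\dots,u(j-n+1).$$

This is clear for $j=k-1$. Passing from $j$ to $j-1$ consists of averaging over $w(j)$ and substituting $f(x_{\rm o}(j))$ for $y_{\rm o}(j)$. Averaging preserves the terms of highest degree. The substitution preserves nonzero polynomials, because its image contains an open set by the Jacobian condition. At $j=k-\ell-1$ we obtain a nonzero polynomial in $s_{\rm o}$, as required. ■

## 4. FINITE-SAMPLE BEHAVIOUR

The constants in Section 3 depend on the system. For polynomial OE systems, a larger regression gives a uniform bound along every bounded trajectory.

One lagged block of data is used to build a second measurement of $v_{\rm o}(k)$, and an older block supplies the instruments. The cumulants then follow as in the repeated-measurement arguments of Kotlarski (1967) and Hausman et al. (1991). As in Santos (2011), only certain linear functionals of the IV regression need to be identified.

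**Theorem 4. [Uniform finite-sample bound]** Fix $n,D,\tau,d$ and a bound $B$. There are constants $r,C$ and an estimator, depending only on these quantities and on the dictionary, with the following property. Assume that:

- $f$ in (1) is polynomial of degree at most $D$, with coefficients bounded by $B$;
- $(u,y_{\rm o})$ is any deterministic trajectory bounded by $B$;
- $e$ is stationary, with zero mean, memory $\tau$ and $\mathbb E\|e(k)\|^r\le B$;
- the $\psi_j$ are distinct monomials, and $P_{\theta_{\rm o}}(v_{\rm o}(k))=0$ for all $k$, with $\|\theta_{\rm o}\|_\infty\le B$.

Let $\gamma$ be the smallest eigenvalue of $[\langle\psi_i(v_{\rm o})\psi_j(v_{\rm o})\rangle_N]_{i,j\ge1}$. Then, for all $N$,

$$\mathbb E\big\langle P_{\hat\theta}(v_{\rm o}(k))^2\big\rangle_N\le\frac C{\sqrt N},\qquad\gamma^2\,\mathbb E\|\hat\theta-\theta_{\rm o}\|^2\le\frac C{N}. \tag{21}$$

*Proof:* Put $\ell=n+\tau$, $s=s_\ell$ and $s^+=s_{2\ell}$. The errors in $v(k)$, $s(k)$ and $s^+(k)$ are mutually independent. Iterating (1) gives

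$$v_{\rm o}(k)=F(s_{\rm o}(k))=F^+(s^+_{\rm o}(k)),$$

where $F$ and $F^+$ are polynomial maps of degree at most $D_1=D^{2\ell+1}$, with bounded coefficients. Let $z(k)$ list the monomials in $s^+(k)$ of degree at most $2DD_1$, and put $\bar z(k)=\mathbb Ez(k)$.

Take $r=8DD_1$. Let $\Delta$ be the largest deviation from its mean of the time average of a monomial in $(v,s,s^+)$ of degree at most $r/2$. Finite memory gives $\mathbb E\Delta^2\le C/N$. On the polynomial spaces used below, the noise operators of the three blocks are triangular, with unit diagonal and bounded entries. Their inverses are therefore bounded. We denote the operator of the block $s$ by $T_s$.

*Second measurement.* For each coordinate $i$, let $\hat g_i$ minimize

$$\big\|\langle z(k)\,(v_i(k)-g(s(k)))\rangle_N\big\|$$

over polynomials $g$ of degree at most $D_1$, in a fixed ball large enough to contain $T_s^{-1}F_i$. For fixed $g$, the $k$-th term has mean $\bar z(k)\rho_g(k)$, where

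$$\rho_g(k)=(F_i-T_sg)(s_{\rm o}(k)).$$

The average differs from its mean by at most $C\Delta$, uniformly on the ball. The mean vanishes at $g=T_s^{-1}F_i$. Hence $\|\langle\bar z\rho_{\hat g_i}\rangle_N\|\le C\Delta$.

Let $m(v)=v^\alpha$, with $1\le|\alpha|\le2D-1$. The value $(Tm)(v_{\rm o}(k))$ is a polynomial in $s_{\rm o}^+(k)$ of degree at most $2DD_1$. It therefore equals $c'\bar z(k)$ for a bounded vector $c$ independent of $k$. Thus

$$\big|\langle\rho_{\hat g_i}\,(Tm)(v_{\rm o})\rangle_N\big|\le C\Delta. \tag{22}$$

*Cumulants.* Extend $K_{\rm o}$ to order $2D$. By independence and (6), for fixed $g$,

$$\mathbb E\big[(v_i-g(s))\,m(v)\big]=\rho_g\,(Tm)(v_{\rm o})+\mathbb E\big[(K_{\rm o}^{(i)}(\partial)m)(v)\big].$$

Combining this identity with (22), and writing $1_i$ for the $i$-th unit multi-index,

$$\langle(v_i-\hat g_i(s))v^\alpha\rangle_N=\kappa_{\alpha+1_i}+\sum_{\substack{\beta\le\alpha\\ \beta\ne0,\alpha}}\binom\alpha\beta\kappa_{\beta+1_i}\langle v^{\alpha-\beta}\rangle_N+O(\Delta).$$

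Drop the remainder and solve recursively in $|\alpha|$, using one equation per cumulant and clipping each estimate to its a priori bounded range. The resulting $\hat K$ satisfies $\|\hat K-K_{\rm o}\|\le C\min(1,\Delta)$. This follows by induction if $\Delta\le1$, and from the clipping otherwise.

*Parameters.* For $i,j\ge0$, define

$$\Gamma_{ij}=\langle(\psi_i\psi_j)(v_{\rm o})\rangle_N,\qquad\hat\Gamma_{ij}=\big\langle({\rm e}^{-\hat K(\partial)}(\psi_i\psi_j))(v)\big\rangle_N.$$

With $K_{\rm o}$ in place of $\hat K$, the second expression would be unbiased for the first. Hence $\|\hat\Gamma-\Gamma\|\le C\Delta$ in Frobenius norm. Projecting $\hat\Gamma$ onto the positive semidefinite cone preserves this bound.

Let $\hat\theta$ minimize the convex function $[1;-\theta]'\hat\Gamma[1;-\theta]$ over $\|\theta\|_\infty\le B$. Comparing its value with the value at $\theta_{\rm o}$ gives

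$$\gamma\|\hat\theta-\theta_{\rm o}\|^2\le\langle P_{\hat\theta}(v_{\rm o})^2\rangle_N\le C\Delta\|\hat\theta-\theta_{\rm o}\|.$$

Both bounds in (21) follow. ■

## 5. EXAMPLES

The first example shows how the correction works. The second shows that polynomials cannot be replaced by arbitrary smooth functions in Theorem 3.

### 5.1 Example 1: Quadratic map

Let $y_{\rm o}(k)=ay_{\rm o}(k-1)^2+by_{\rm o}(k-1)+c$ with $a\neq0$, and suppose that the invariant distribution has infinite support. Then $\mathcal I_2$ is spanned by $P=y-ax^2-bx-c$.

If the noise has variance $\sigma^2$, the usual IV estimate converges to $h=T^{-1}P=P+a\sigma^2$. The constant term is therefore biased. However, the IV kernel in degree three contains

$$T^{-1}(xP)=xh+2a\sigma^2x+\text{constant},$$

which reveals the bias.

In terms of the derivatives of $L$ at the origin, condition (10) reads

$$L_{xx}=L_{xy}=L_{xxx}=0,\qquad L_{yy}=aL_{xxy}.$$

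Several cumulants remain undetermined. Nevertheless, $L(\partial)P=-aL_{xx}=0$, as Theorem 1 predicts.

### 5.2 Example 2: Trigonometric nonlinearity

Let $y_{\rm o}(k)=\theta\cos y_{\rm o}(k-1)+w(k)$, with $0<|\theta|<1$ and bounded, zero-mean, i.i.d. $w$. Let $e(k)=\pm\pi$ be independent fair signs. Then $\cos y(k)=-\cos y_{\rm o}(k)$, and so

$$y(k)=-\theta\cos y(k-1)+\big(w(k)+e(k)\big).$$

The same data are generated by the parameter $-\theta$, with zero-mean i.i.d. process noise $w+e$ and no measurement noise. Without a noise model, no estimator is consistent for this system.

## 6. CONCLUSIONS

The IV equations of a polynomial or rational OE system contain enough information to remove their own bias. Extracting it takes two additional ridge regressions and no knowledge of the noise distribution. Multi-ridge IV estimation then attains the parametric rate, also with cross-validated penalties and, for polynomial systems, with process noise.

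The results concern open-loop data and noise independent of the signals. The constants involve high-order moments and may be large, and the regression in Theorem 4 grows rapidly with the dynamical order. Variance-optimal instruments, closed-loop data and numerical evaluation remain to be studied.
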